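# An Optimal Control Problem for Two-Dimensional Duct Flows with a Transonic Shock: Existence and Singularities of the Co-State

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of one wall of a planar duct for the steady full Euler equations of a polytropic gas. The inflow is uniform, the wall slope vanishes at both ends, and a single shock separates a smooth supersonic flow from a strictly subsonic one. The slope of the wall and the strength and curvature of the shock need not be small. With the shock curve as a state variable, we prove that the linearized state equation is Fredholm of index zero and is invertible for generic walls. Where it is invertible, the state depends differentiably on the wall. For smooth functionals of the wall pressure that are compatible with the back pressure, we prove that the Lagrange multipliers solve the adjoint Euler equations, including the interior shock condition that had been derived formally. We then compute their singularities. For force functionals the co-state is continuous. For least squares matching of a smooth pressure target it is always unbounded, and it is singular along the entire reflected Mach line that ends at the foot of the shock. As a consequence, the unconstrained matching problem has no stationary point in this class of flows, and its Sobolev regularization never has an infinitely differentiable optimal wall.

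**Key words** Optimal control, Euler equations, transonic shock, adjoint equations, shape design.

**AMS subject classifications** 49K20, 49Q10, 76H05, 35L67

## 1 Introduction

Consider a polytropic gas in the planar duct $0<x<1$, $0<y<A(x)$. Its steady motion obeys

$$
\begin{gathered}
(\rho u)_x+(\rho v)_y=0,\qquad (\rho u^2+p)_x+(\rho uv)_y=0,\qquad (\rho uv)_x+(\rho v^2+p)_y=0,\\
\tfrac12(u^2+v^2)+\frac{c^2}{\gamma-1}=H .
\end{gathered}\tag{1.1}
$$

Here $\rho$ is the density, $(u,v)$ the velocity, $p$ the pressure, $c^2=\gamma p/\rho$, and $\gamma>1$. The gas enters in a uniform horizontal supersonic state, so the energy equation reduces to the constancy of $H$. It slips along both walls, passes through a shock, and leaves at a given back pressure $p_{\rm out}$. The control is the slope $q=A_x$, and the objective is

$$
J=\int_0^1F\big(x,\,p(x,A(x)),\,q(x)\big)\,dx. \tag{1.2}
$$

The choice $F=pq$ gives the axial force on the wall. The choice $F=\frac12(p-p^d(x))^2$ gives inverse design for a target pressure $p^d$.

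Cliff, Heinkenschloss and Shenoy [7] analyzed a quasi-one-dimensional design problem that Frank and Shubin [9] had proposed as a model of two-dimensional transonic design. By making the shock position an unknown, they proved differentiability and the existence of multipliers under a nondegeneracy condition. They also examined the co-state at the shock. Their left and right multipliers have opposite signs there. Since their right subinterval is parametrized backwards, this agrees with the continuity of the physical co-state found by Giles and Pierce [11].

In two dimensions, adjoint methods have been in use since Jameson [12], but their treatment of the shock has been formal. Giles and Pierce [10] argued that the co-state is continuous across it. Baeza, Castro, Palacios and Zuazua [4] derived the conditions on the shock and at its foot; see also [16, 18]. Alauzet and Pironneau [1] observed jumps of the co-state along characteristics that end where a shock meets the observed boundary. They also pointed out that a theory for multidimensional systems is lacking. Sensitivity theories with shocks are available in one space dimension [5, 20] and for scalar equations [13]. For the state equation itself, transonic shocks have been constructed near radial and planar flows [6, 8, 14]. Bae and Feldman [3] proved differentiability with respect to boundary data at a radial solution of a potential flow model. We know of no earlier existence proof for the co-state of (1.1) with a transonic shock.

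We give such a proof for the class of flows defined in Section 3. These flows have one shock, and they are strictly subsonic and of class $W^{1,r}$ behind it. Ahead of it they are smooth with $u>c$, and the supersonic solution continues to a cross section beyond the shock. They need not be close to an explicit solution. The integrand $F$ is smooth, with $F_p=0$ at the exit.

The main results are Theorems 5.1 and 5.2. The first identifies every Lagrange multiplier with a solution of the adjoint system. The second shows that the singularities of this solution are governed by the two numbers

$$
\kappa_\pm=F_p^\pm-\frac{[F]}{[p]}. \tag{1.3}
$$

They are evaluated at the foot of the shock on the designed wall. The signs $-$ and $+$ refer to the upstream and downstream sides, and $[F]=F^+-F^-$. For force functionals $\kappa_\pm=0$, and the co-state is continuous. For inverse design $\kappa_\pm=\pm[p]/2$, whatever the smooth target. The co-state then remains continuous across the shock, but it is logarithmically infinite at the foot and along the whole supersonic part of the designed wall. It also has a jump across the reflected Mach line that ends at the foot. A logarithm accompanies this jump unless the incident Mach number equals $\sqrt{(\gamma+3)/2}$. The gradient of $J$ inherits the singularities at the foot and at the reflection points, with explicit coefficients. Section 6 derives the consequences for optimal walls.

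## 2 The Two-Dimensional Nozzle Flow

We scale the density so that the total mass flux is one. As in [6, 8], we replace $y$ by the stream function $\eta$, where $d\eta=\rho u\,dy-\rho v\,dx$. The duct becomes $\Omega=(0,1)^2$. We call $\eta=0$ the axis and $\eta=1$ the wall.

A state with $u>0$ is described by $U=(V,S)$, where $V=(w,p)$, $w=v/u$, and $S$ is the entropy. We write $\omega$ for the speed, $M=\omega/c$, $T$ for the temperature, and $\tau=1/(\rho u)$. System (1.1) and its jump conditions are equivalent to

$$
f(U)_x+g(U)_\eta=0,\qquad f=(\tau,\ v,\ u+p\tau),\qquad g=(-w,\ p,\ -pw). \tag{2.1}
$$

With $e=(p,-w,-1)$, the relation $T\,dS=-u\,du-v\,dv-dp/\rho$ gives

$$
e\cdot df=(T/u)\,dS,\qquad e\cdot dg=0. \tag{2.2}
$$

Away from the shock, (2.1) therefore reads

$$
BV_x+KV_\eta=0,\quad S_x=0,\qquad B=\tilde f_V,\quad \tilde f=(\tau,v),\quad K=\operatorname{diag}(-1,1). \tag{2.3}
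$$

The entries of $B$ are

$$
v_w=\frac{\omega}{(1+w^2)^{3/2}},\qquad \tau_w=-v_p=\frac{w\tau}{1+w^2},\qquad \tau_p=\frac{\sqrt{1+w^2}\,(1-M^2)}{\rho^2\omega^3}.
$$

We put

$$
k=\sqrt{|\tau_p|/v_w}=\frac{(1+w^2)\sqrt{|1-M^2|}}{\rho\omega^2}. \tag{2.4}
$$

For $M<1$ the system for $V$ is elliptic. For $M>1$ it has the characteristics $dx/d\eta=v_p\pm kv_w$, which we call the $\pm$ Mach lines. Their slopes have opposite signs when $u>c$.

On a shock $x=s(\eta)$ with slope $\sigma=s'$ we have $[f]=\sigma[g]$. The mass flux $j$ per unit physical length of the shock and the downstream pressure satisfy

$$
j^{-2}=\sigma^2+(\tau+w\sigma)^2=(1+w^2)(\sigma-v_p)^2+(\rho\omega)^{-2},\qquad
p^+=\frac{2j^2/\rho^--(\gamma-1)p^-}{\gamma+1}. \tag{2.5}
$$

The first formula holds on either side. The entropy condition $j>\rho^-c^-$ is equivalent to

$$
|\sigma-v_p^-|<k^-v_w^- . \tag{2.6}
$$

Under this condition $[p]>0$. As long as $u^+>0$, the downstream state is a smooth function $U^+=R(U^-,\sigma)$. Differentiation of the jump conditions gives

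$$
(f_U-\sigma g_U)^+R_U=(f_U-\sigma g_U)^-,\qquad (f_U-\sigma g_U)^+R_\sigma=[g]. \tag{2.7}
$$

Write $R_\sigma=(w_\sigma,p_\sigma,S_\sigma)$. The shock is normal exactly when $[w]=0$, or equivalently $\sigma=v_p^-=v_p^+$. By (2.5), $p_\sigma$ vanishes only in this case. The entropy $S^+$ depends on $\sigma$ only through $j$. Together with the second row of (2.7), this shows that at a normal shock

$$
p_\sigma=S_\sigma=0,\qquad w_\sigma=[p]/v_w^+>0. \tag{2.8}
$$

Differentiating $\rho\omega^2$ in (2.5), we also find at a normal shock

$$
\frac{\partial p^+}{\partial(w,p,S)^-}=\frac1{\gamma+1}\Big(0,\ \ 2M^2-\gamma-3,\ \ -2\rho T\big((\gamma-1)M^2+2\big)\Big)^- . \tag{2.9}
$$

Fix an integer $N\ge4$ and a number $x_*\in(0,1]$. The control space is

$$
\mathcal Q=\{q\in C^N[0,1]:\ q(1)=0,\ \ q^{(i)}(0)=0\text{ for }0\le i\le N\}.
$$

Let $\mathcal Q_*$ consist of those $q$ for which (2.3) has a $C^N$ solution $U^-$ with $u>c$ on $[0,x_*]\times[0,1]$. This solution is required to take the inflow state at $x=0$ and to satisfy $w=0$ on the axis and $w=q$ on the wall.

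**Lemma 2.1** *The set $\mathcal Q_*$ is open. For $l\le N-2$ the map $q\mapsto U^-$ is of class $C^l$ with values in $C^{N-l-1}$. Its derivative in the direction $\hat q$ is $\dot U=(\dot V,0)$, where*

$$
(B\dot V)_x+(K\dot V)_\eta=0,\qquad \dot V|_{x=0}=0,\qquad \dot w|_{\eta=0}=0,\qquad \dot w|_{\eta=1}=\hat q. \tag{2.10}
$$

**Proof:** In Riemann invariants the system is diagonal, and each boundary condition determines the incoming invariant. We use the classical theory of such problems [15]. Compatible $C^N$ data give a unique local $C^N$ solution. It continues, with $C^N$ bounds, while its $C^1$ norm is bounded and its values stay in a compact subset of $\{u>c\}$. The corresponding linear problems satisfy $C^i$ estimates.

The difference of the solutions for $\tilde q$ and $q\in\mathcal Q_*$ solves a linear problem. While it is small, its $C^1$ norm is at most $C\|\tilde q-q\|_{C^1}$. Continuation proves openness.

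Along a segment $q+t\hat q$, the $i$th derivative in $t$ solves a linear problem whose coefficients and sources contain at most one spatial derivative of the preceding ones. By difference quotients and induction, it is bounded in $C^{N-i}$ by $C\|\hat q\|_{C^N}^i$. Taylor's formula with $i\le l+1$ finishes the proof. $\square$

## 3 The Design Problem

We follow the idea of [7] and treat the shock as an unknown. The subsonic region $\Omega^+=\{x>s(\eta)\}$ is the image of $D=(0,1)^2$ under

$$
x=X(\xi,\eta)=s(\eta)+(1-s(\eta))\,\xi .
$$

We write $\Omega^-=\{x<s(\eta)\}$ and $x_s=s(1)$. The foot of the shock, $(\xi,\eta)=(0,1)$, is denoted by $P$.

On a curved wall the pressure gradient is expected to be infinite at $P$ [17], so we work in Sobolev spaces, as in [8]. Fix $r>8$ and set $\alpha=1-2/r>3/4$. For $t>2$, the trace space $\mathcal T_t=W^{1-1/t,t}(0,1)$ is a Banach algebra, compactly embedded in $C[0,1]$, on which smooth functions act smoothly. We have $\mathcal T_r\subset C^\alpha$, and $C^\beta\subset\mathcal T_4\subset C^{1/2}$ for $\beta>3/4$.

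The states are

$$
z=(V,S,s)\in\mathcal Z=W^{1,r}(D)^2\times\mathcal T_r\times\{s:\ s'\in\mathcal T_r\},
$$

where $S=S(\eta)$. Let $\mathcal O\subset\mathcal Z\times\mathcal Q_*$ be the open set defined by the following conditions: $0<s<x_*$; $0<M<1$ on $\bar D$; and (2.6) holds, with $R(U^-,s')$ defined, along the whole shock. Define $C:\mathcal O\to\mathcal Y=L^r(D)^2\times\mathcal T_r^3\times\mathcal T_r^3$ by

$$
C(z,q)=\begin{pmatrix}
(B-X_\eta K)V_\xi+X_\xi KV_\eta\\
w|_{\eta=0}\\
(w-q\circ X)|_{\eta=1}\\
p|_{\xi=1}-p_{\rm out}\\
(V|_{\xi=0},S)-R\big(U^-(s(\eta),\eta),s'(\eta)\big)
\end{pmatrix}. \tag{3.1}
$$

A *flow* is a zero of $C$ in $\mathcal O$. By Section 2, it is an entropy solution of the duct problem. Its shock is normal at both ends, because $[w]=0$ there. We call a flow *regular* if $C_z$ is injective. This is the counterpart of the nondegeneracy condition in [7].

Throughout, $F$ is of class $C^\infty$ and satisfies

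$$
F_p(1,p_{\rm out},0)=0. \tag{3.2}
$$

This holds for $F=pq$. For inverse design it says that $p^d(1)=p_{\rm out}$. The design problem is to minimize

$$
J(z,q)=\int_0^{x_s}F(x,p^-(x,1),q(x))\,dx+\int_0^1F(X,p,q\circ X)\,X_\xi\Big|_{\eta=1}d\xi
$$

subject to $C(z,q)=0$.

## 4 Fréchet Differentiability

We use Young's integral [21]. If $\phi\in C^\beta$, $h\in C^{\beta'}$ and $\beta+\beta'>1$, then $\int\phi\,dh$ exists, is a continuous bilinear form, and obeys the usual rules of calculus. For a variation $\hat z$ and $i=0,1$ we put

$$
\varpi_i=\big(X_\xi\,\hat p\,d\xi-(1-\xi)\hat s\,dp\big)\big|_{\eta=i}.
$$

**Theorem 4.1** *If $N\ge2l+2$, then $C$ and $J$ are of class $C^l$ on $\mathcal O$. The components of $\varphi=C'(\hat z,\hat q)$ are*

$$
\begin{aligned}
\varphi_0&=\big((B-X_\eta K)\hat V\big)_\xi+(X_\xi K\hat V)_\eta+\hat S\,\partial_\xi\tilde f_S-(1-\xi)\hat s'KV_\xi-\hat s\,KV_\eta,\\
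\varphi_1&=\hat w|_{\eta=0},\qquad \varphi_2=\big(\hat w-\hat q\circ X-(1-\xi)\hat s\,q'\circ X\big)|_{\eta=1},\qquad \varphi_3=\hat p|_{\xi=1},\\
\varphi_4&=(\hat V|_{\xi=0},\hat S)-R_U(\dot U+\hat s\,U^-_x)-R_\sigma\hat s',
\end{aligned}\tag{4.1}
$$

*and*

$$
J'(\hat z,\hat q)=\int_0^1F_p\,\varpi_1-[F]\,\hat s(1)+\int_0^{x_s}F_p\,\dot p\,dx+\int_0^1F_q\,\hat q\,dx. \tag{4.2}
$$

**Proof:** Composition is of class $C^l$ from $C^{l+1}\times C^1$ to $C^1\subset\mathcal T_r$. With Lemma 2.1, this covers the terms containing $U^-$ or $q\circ X$. All other terms are smooth superpositions and bounded multilinear maps.

The first component of $C$ equals $\partial_\xi\tilde f-X_\eta KV_\xi+X_\xi KV_\eta$, and the variation of $X$ is $(1-\xi)\hat s$. This gives (4.1). To obtain (4.2), differentiate $J$ and use $\int_0^1d\big((1-\xi)F\big)=-F^+$ on the subsonic wall. $\square$

The next lemma serves both the linearized and the adjoint problem. It concerns the operator

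$$
(z_1,z_2)\mapsto\big(\partial_\eta z_1+\mu\,\partial_\xi z_1-\nu_1\partial_\xi z_2,\ \ \partial_\eta z_2+\mu\,\partial_\xi z_2+\nu_2\partial_\xi z_1\big). \tag{4.3}
$$

**Lemma 4.2** *Let $2<t<\infty$. Let $\mu,\nu_1,\nu_2\in C(\bar D)$, with $\nu_i>0$ and with $\mu=0$ at the four corners. Supplement (4.3) by the traces of $z_1$ on the horizontal sides and of $\ell\cdot(z_1,z_2)$ on the vertical sides. On each vertical side, assume that $\ell\in\mathcal T_t^2$ never vanishes, is a positive multiple of a fixed vector $\ell^0$ at both ends, and has total change of argument zero. Then the resulting operator*

$$
W^{1,t}(D)^2\to L^t(D)^2\times\mathcal T_t^4
$$

*is Fredholm, of index $-1$ if $\ell^0=(0,1)$ and of index $-3$ if $\ell^0=(1,0)$.*

**Proof:** Call the operator $\mathcal P$. We claim that

$$
\|(z_1,z_2)\|_{W^{1,t}}\le C\big(\|\mathcal P(z_1,z_2)\|+\|(z_1,z_2)\|_\infty\big). \tag{4.4}
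$$

Freeze the coefficients at a point of $\bar D$. In terms of $Z=z_1+i\sqrt{\nu_1/\nu_2}\,z_2$, the operator (4.3) becomes $Z_\eta+(\mu+i\sqrt{\nu_1\nu_2})Z_\xi$. A linear change of coordinates turns this into the Cauchy–Riemann operator. At a corner the change is diagonal, so it preserves the right angle.

On a side, the boundary operator is the real part of a constant multiple of $Z$. At a corner, each of the two boundary operators is a multiple of $\operatorname{Re}Z$ or $\operatorname{Im}Z$. Subtract an extension of the boundary data and reflect oddly or evenly. The frozen estimate then follows from the Calderón–Zygmund inequality. A partition of unity gives (4.4). The boundary errors are absorbed by means of

$$
\|\ell h\|_{\mathcal T_t}\le C\big(\|\ell\|_\infty\|h\|_{\mathcal T_t}+\|\ell\|_{\mathcal T_t}\|h\|_\infty\big).
$$

Thus $\mathcal P$ is semi-Fredholm. Deform $\mu$, $\nu_i$, $|\ell|$ and $\arg\ell$ linearly to $0$, $1$, $1$ and $\arg\ell^0$. The hypotheses persist, so the index does not change. For the final operator with zero boundary data, reflection gives the Cauchy–Riemann equation on a torus. Its kernel consists of the constants, and its range consists of the functions of mean zero.

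Let $\ell^0=(0,1)$. All boundary data can be lifted. The reflected $z_1$ is odd in $\eta$ and $z_2$ is odd in $\xi$, so the kernel is trivial. The first equation is even in both variables and imposes one condition. The index is $-1$.

Let $\ell^0=(1,0)$. The boundary data must match at the four corners. The reflected $z_1$ is odd in both variables and $z_2$ is even in both. The kernel has dimension one, and the mean conditions hold automatically. The index is $1-4$. $\square$

**Theorem 4.3** *At every flow, $C_z:\mathcal Z\to\mathcal Y$ is Fredholm of index zero. Near a regular flow, the flows form the graph of a map $q\mapsto z(q)$. If $l\ge1$ and $N\ge2l+2$, this map and the reduced objective $\hat J(q)=J(z(q),q)$ are of class $C^l$.*

**Proof:** In $\varphi_0$, every term without a derivative of $\hat V$ is an $L^r$ function times $\hat V$, $\hat S$, $\hat s$ or $\hat s'$. These terms are compact. So are the terms containing $\hat s$ in $\varphi_2$ and $\varphi_4$. We drop them.

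After multiplication by $K/X_\xi$, the interior operator is (4.3) with $(z_1,z_2)=(\hat w,\hat p)$ and

$$
\mu=(v_p-X_\eta)/X_\xi,\qquad \nu_1=\tau_p/X_\xi,\qquad \nu_2=v_w/X_\xi. \tag{4.5}
$$

We have $\mu=0$ at the ends of the shock, where it is normal. We also have $\mu=0$ at the exit corners, where $w=X_\eta=0$.

The vector $(w_\sigma,p_\sigma)$ never vanishes. Hence the three shock equations determine $\hat s'$ and $\hat S$, and leave one condition on $\hat V$, with $\ell=(-p_\sigma,w_\sigma)$. By (2.8), $\ell$ is a positive multiple of $(0,1)$ at both ends and is never a negative multiple of it. Lemma 4.2 gives index $-1$. The free number $\hat s(1)$ raises the index to zero. The implicit function theorem gives the remaining assertions. $\square$

Regular flows exist for every supersonic inflow. Existence results of the following kind, and the position equation in it, are due to Fang and Xin [8]. We include a proof because we need regularity.

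For a normal shock, define

$$
\Theta=\frac{\tau_p^+}{\tau_p^-}\,\frac{2M_-^2-\gamma-3}{\gamma+1}=\frac{\rho^+}{\rho^-}\,(2M_+^2-1). \tag{4.6}
$$

The second form follows from $M_+^2=\big(2+(\gamma-1)M_-^2\big)/(2\gamma M_-^2-\gamma+1)$. Since $\rho^+M_+^2/\rho^-=(2+(\gamma-1)M_+^2)/(\gamma+1)<1$, we have $\Theta<1$.

**Theorem 4.4** *Take $x_*=1$. Let $p^+$, $\tau_p^+$ and $\Theta$ belong to the planar normal shock in the inflow state. Let $q_1\in C_c^\infty(0,1)$ and $q_1(\bar x)\ne0$, and define $p_1$ by*

$$
\tau_p^+p_1=\Theta\int_0^{\bar x}q_1+\int_{\bar x}^1q_1 .
$$

*For small $\varepsilon\ne0$, the data $q=\varepsilon q_1$ and $p_{\rm out}=p^++\varepsilon p_1$ admit a regular flow, with $x_s\to\bar x$ as $\varepsilon\to0$.*

**Proof:** For $\varepsilon=0$, every planar shock $s\equiv t$ is a flow. An element of $\ker C_z$ there has $\hat w=0$ on the horizontal sides and $\hat p=0$ on the vertical sides. Reflection gives $\hat V=0$, so the kernel consists of translations of the shock. The cokernel is therefore one-dimensional. Integration of the first equation shows that it is spanned by

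$$
\Psi_t(\varphi)=\iint_D\varphi_{0,1}+\tau_p^+\int_0^1(\varphi_{4,2}-\varphi_3)+(1-t)\int_0^1(\varphi_2-\varphi_1).
$$

Choose $\varphi^*$ with $\Psi_{\bar x}(\varphi^*)\ne0$. The implicit function theorem solves $C=h\varphi^*$, $s(1)=t$ for smooth functions $z(t,\varepsilon)$ and $h(t,\varepsilon)\in\mathbb R$, with $h(t,0)=0$.

By (2.10), $\tau_p^-\int_0^1\dot p(t,\eta)\,d\eta=\int_0^tq_1$. Together with (2.9), this gives

$$
h_\varepsilon(t,0)\,\Psi_t(\varphi^*)=\tau_p^+p_1-\Theta\int_0^tq_1-\int_t^1q_1 .
$$

This function has a simple zero at $\bar x$. Hence $h/\varepsilon$ has a simple zero near $\bar x$ for small $\varepsilon$, and that zero is a flow.

If $C_z\hat z=0$ at this flow, uniqueness for the linearized extended system gives $(\hat z,0)=\hat s(1)(z_t,h_t)$. Since $h_t\ne0$, we obtain $\hat z=0$. $\square$

## 5 The Co-State

Fix a flow. A *Lagrange multiplier* is a functional $\Psi\in\mathcal Y^*$ with $J_z=\Psi\circ C_z$. We shall describe all such functionals by solutions of the adjoint Euler equations $f_U^T\lambda_x+g_U^T\lambda_\eta=0$.

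At a state $U$, we represent $\lambda\in\mathbb R^3$ by

$$
\psi=(a,b)=(\lambda_1+p\lambda_3,\ \lambda_2-w\lambda_3),\qquad m=\psi\cdot\tilde f_S-(T/u)\lambda_3 .
$$

This change of variables is invertible. Since $\lambda=(a,b,0)-\lambda_3e$, identity (2.2) gives

$$
\lambda^Tf_U=(\psi^TB,\ m),\qquad \lambda^Tg_U=(\psi^TK,\ 0). \tag{5.1}
$$

Using (2.2) and (2.3), we can write the adjoint equations as

$$
B^T\psi_x+K\psi_\eta=0,\qquad m_x=\psi\cdot\partial_x\tilde f_S\qquad\text{in }\Omega^\pm. \tag{5.2}
$$

The boundary and shock conditions, which correspond to those derived formally in [4], are

$$
b|_{\eta=0}=0,\qquad b|_{\eta=1}=F_p,\qquad (a\tau_w+bv_w)|_{x=1}=m|_{x=1}=0, \tag{5.3}
$$

$$
[\lambda]=0\ \text{ and }\ [g]\cdot d\lambda=0\ \text{ along the shock for }\eta<1,\qquad \lim_{\eta\to1}\lambda\cdot[g]=[F]. \tag{5.4}
$$

Let $k_\pm$ and $M_\pm$ now denote the values at $P$. Let $\chi$ be a smooth cutoff that equals one near $P$ and vanishes near the axis and the exit. Define $\psi_0=(a_0,b_0)$ on $D$ by

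$$
k_+a_0+ib_0=-\frac2\pi\,\chi\,\log\frac{\zeta}{i},\qquad \zeta=(1-x_s)\,\xi+i\,k_+v_w^+(P)\,(1-\eta). \tag{5.5}
$$

Thus $b_0=\chi$ on the wall and $b_0=0$ on the shock.

A *co-state* is a solution of (5.2)–(5.4) with $\psi\in\mathbb R\psi_0+W^{1,4}(D)^2$ in the subsonic region. The equations in $\Omega^-$, and the equation for $m$, are understood in integrated form along characteristics. The relation $[g]\cdot d\lambda=0$ is understood in Young's sense. We define

$$
\begin{aligned}
\langle\lambda,\varphi\rangle={}&\iint_D\psi\cdot\varphi_0-\int_{\eta=0}X_\xi a\,\varphi_1+\int_{\eta=1}X_\xi a\,\varphi_2\\
&-\int_{\xi=1}(a\tau_p+bv_p)\,\varphi_3+\int_{\xi=0}\lambda\cdot(f_U-\sigma g_U)^+\varphi_4 .
\end{aligned}
$$

**Theorem 5.1** *At every flow, the map $\lambda\mapsto\langle\lambda,\cdot\rangle$ is a bijection from the co-states onto the Lagrange multipliers. For every co-state,*

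$$
J'(\hat z,\hat q)=\langle\lambda,C'(\hat z,\hat q)\rangle+\int_0^1G\,\hat q\,dx,\qquad G(x)=a(x,1)+F_q . \tag{5.6}
$$

*In particular, a regular flow has exactly one co-state, and $\hat J'(q)\hat q=\int_0^1G\hat q\,dx$.*

The singular form in the definition is therefore no restriction: every multiplier has it.

To describe the singularities, follow the $+$ Mach line upstream from $P$, reflecting it at the axis and at the wall, until it reaches the inlet. Call this broken line $\Gamma$. Let $x_1>x_2>\dots\ge0$ be the finitely many points, if any, at which it returns to the wall. Let $k_j$ be the value of $k$ at $(x_j,1)$. In Theorem 4.4 these points are close to $\bar x-2jA(0)\sqrt{M_-^2-1}$, so slender ducts have arbitrarily many of them.

With $\kappa_\pm$ from (1.3), set

$$
\theta=\frac{\gamma+3-2M_-^2}{\sqrt{(\gamma+1)(2\gamma M_-^2-\gamma+1)}},\qquad
E(t)=\kappa_-\operatorname{sgn}t-\frac{2\theta\kappa_+}{\pi}\log|t| . \tag{5.7}
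$$

We write $\equiv$ for equality up to a function that is continuous on the closure of the set in question.

**Theorem 5.2** *Every co-state of every flow has the following properties.*

*(i) In the subsonic region, $\psi-\kappa_+\psi_0\in W^{1,4}(D)^2$.*

*(ii) The function $\psi$ is continuous on $\overline{\Omega^-}\setminus\Gamma$. Near a $\pm$ arc of $\Gamma$, the variable $Y_\pm=k^{-1/2}(b\mp ka)$ satisfies $Y_\pm\equiv\mp k_-^{-1/2}E(t)$. Here $t$ is a $C^1$ coordinate that vanishes on the arc and increases downstream.*

*(iii) In $\Omega^-$ we have $m\equiv c_0\kappa_+\log(1-\eta)$, where $c_0>0$ depends only on the states at $P$.*

*(iv) The gradient satisfies*

$$
G(x)\equiv-\frac{2\kappa_+}{\pi k_+}\log(x-x_s)\qquad\text{on }(x_s,1), \tag{5.8}
$$

$$
G(x)\equiv-\frac{2\theta\kappa_+}{\pi k_-}\log(x_s-x)+\sum_j\frac{E(x-x_j)}{\sqrt{k_-k_j}}\qquad\text{on }(0,x_s). \tag{5.9}
$$

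We prove the two theorems together, after four lemmas. The main difficulty is that entropy transport and the displacement of the shock make the adjoint shock condition nonlocal, with rough coefficients. The first lemma shows that the nonlocal terms are compact. We write $\varrho$ for the distance to $P$.

**Lemma 5.3** *Let $h\in C^\alpha(\bar D)$ with $h_\xi\in L^r(D)$, and put $I(\eta)=\int_0^1\phi\,h_\xi\,d\xi$. The map $\phi\mapsto I$ is compact from $W^{1,4}(D)$ to $\mathcal T_4$. We also have $I\in\mathcal T_4$ if $\phi\in C^1(\bar D\setminus\{P\})$ and $|\nabla\phi|\le C/\varrho$. In both cases, $I(0)$ and $I(1)$ are the integrals $\int\phi\,dh$ along the corresponding sides, taken as improper integrals at $P$ if necessary.*

**Proof:** Let $\Delta$ denote the difference with step $\delta$ in $\eta$. For almost every $\eta$,

$$
\Delta I=\int_0^1\Delta\phi\;h_\xi(\xi,\eta+\delta)\,d\xi-\int_0^1\phi_\xi\,\Delta h\,d\xi+\phi\,\Delta h\Big|_{\xi=0}^{\xi=1}.
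$$

The last two terms are bounded by $C\delta^\alpha\|\phi(\cdot,\eta)\|_{W^{1,1}}$. In both cases this norm belongs to $L^4(0,1)$.

Let $\phi\in W^{1,4}$. Then $\|\Delta\phi\|_{L^4}\le C\delta$ and $\|\Delta\phi\|_\infty\le C\delta^{1/2}$. Interpolation gives $\|\Delta\phi\|_{L^t}\le C\delta^\alpha$ for $1/t=1/4-1/r$. By Hölder's inequality, the first term is $O(\delta^\alpha)$ in $L^4$, with a constant proportional to $\|\phi\|_{W^{1,4}}$.

In the singular case, $|\Delta\phi|\le C\log(1+\delta/\xi)$. The norm of this function in $L^{r/(r-1)}(d\xi)$ is $O(\delta^{1-1/r})$, so the first term is again $O(\delta^\alpha)$ in $L^4$.

Thus $I$ lies in the Besov space $B^\alpha_{4,\infty}(0,1)$. This space is compactly embedded in $\mathcal T_4$, because $\alpha>3/4$.

For $\phi\in W^{1,4}\subset C^{1/2}$, the boundary values follow from the continuity of Young's integral. In the singular case, integrate by parts against $h-h(P)$. Then apply dominated convergence, using $|h-h(P)|\,|\phi_\xi|\le C\xi^{\alpha-1}$. $\square$

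For any $\psi\in\mathbb R\psi_0+W^{1,4}(D)^2$, define

$$
m|_{\xi=0}=-\int_0^1\psi\cdot\partial_\xi\tilde f_S\,d\xi,\qquad
n=\int_0^1(1-\xi)\,\psi\cdot KV_\xi\,d\xi,\qquad
\tilde n=\int_0^1\psi\cdot KV_\eta\,d\xi .
$$

The pair $(\psi,m)$ and the state $U^+$ determine $\lambda$ on the shock. With a prime denoting the derivative along the shock, put

$$
\Lambda(\eta)=\lambda\cdot[g]+n(\eta)-n(0)-\int_0^\eta\big(\tilde n-\lambda\cdot(g^-)'\big)\,d\eta',
$$

$$
\mathcal A\psi=\Big((B-X_\eta K)^T\psi_\xi+X_\xi K\psi_\eta,\ \ b|_{\eta=0},\ \ b|_{\eta=1},\ \ (a\tau_w+bv_w)|_{\xi=1},\ \ \Lambda\Big).
$$

Let $\mathcal W$ consist of those $\beta=(\beta_0,\dots,\beta_4)\in L^4(D)^2\times\mathcal T_4^4$ that match at the three corners other than $P$:

$$
\beta_3(0)=v_w\beta_1(1),\qquad \beta_3(1)=v_w\beta_2(1),\qquad \beta_4(0)=[p]\,\beta_1(0).
$$

The coefficients are evaluated at the respective corners.

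**Lemma 5.4** *(i) The operator $\mathcal A:W^{1,4}(D)^2\to\mathcal W$ is Fredholm of index zero.*

*(ii) We have $\mathcal A\psi_0\in\mathcal W$. If $\psi=\kappa\psi_0+(a_1,b_1)$ with $a_1,b_1\in W^{1,4}$, then $\lambda\cdot[g]\to[p]\,b_1(P)$ as $\eta\to1$.*

*(iii) If the first component of $\mathcal A\psi$ vanishes, then $d\Lambda=[g]\cdot d\lambda$ on $[0,1)$.*

**Proof:** (i) Since $\tau_w=-v_p$, the interior operator is equivalent to (4.3) with $(z_1,z_2)=(b,-a)$ and the coefficients (4.5). On the exit, $\ell=(v_w,-\tau_w)$. By (2.7) and (5.1), on the shock

$$
\lambda\cdot[g]=\ell_1b-\ell_2a+mS_\sigma,\qquad
\ell=\begin{pmatrix}v_w&v_p-\sigma\\ v_p-\sigma&-\tau_p\end{pmatrix}\begin{pmatrix}w_\sigma\\ p_\sigma\end{pmatrix}. \tag{5.10}
$$

At both ends, $\ell=([p],0)$ and $S_\sigma=0$. Shrink the off-diagonal entries of the matrix to zero. The matrix stays invertible, and the end values do not change. The resulting vector $(v_ww_\sigma,-\tau_pp_\sigma)$ is never a negative multiple of $(1,0)$. Hence the change of argument of $\ell$ is zero.

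By Lemma 4.2, the operator with $\Lambda$ replaced by $\ell_1b-\ell_2a$ has index $-3$ into the full product space. Its range lies in $\mathcal W$, which has codimension three. Its index into $\mathcal W$ is therefore zero.

The remaining part of $\Lambda$ vanishes at $\eta=0$. The terms with $m$ and $n$ are compact by Lemma 5.3. The integral term is bounded into $W^{1,4}(0,1)$, and hence is compact into $\mathcal T_4$.

(ii) Frozen at $P$, the interior equations say that $k_+a+ib$ is holomorphic in $\zeta$. The coefficients belong to $C^\alpha$, so the interior residual of $\psi_0$ is $O(\varrho^{\alpha-1})$. This lies in $L^4(D)$.

On the shock, $b_0=0$, and $\ell_2\in C^\alpha$ vanishes at $P$. Thus $\ell_2a_0$ belongs to $C^\beta$ for every $\beta<\alpha$ and vanishes at $P$. Lemma 5.3 covers $m$ and $n$. The integrand in $\Lambda$ lies in $L^4$, because logarithms are integrable to every power. The limit follows from (5.10).

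(iii) On a strip $\eta_1<\eta<\eta_2<1$,

$$
n\Big|_{\eta_1}^{\eta_2}=\iint(1-\xi)\big(\psi_\eta\cdot KV_\xi-\psi_\xi\cdot KV_\eta\big)+\int_{\eta_1}^{\eta_2}\tilde n\,d\eta-\int_{\xi=0}\psi\cdot K\,dV .
$$

For smooth functions this is an integration by parts, and the general case follows by density. By the equations for $\psi$ and $V$, both $X_\xi\,\psi_\eta\cdot KV_\xi$ and $X_\xi\,\psi_\xi\cdot KV_\eta$ equal $-\psi_\xi\cdot(B-X_\eta K)V_\xi$. The double integral therefore vanishes. Since $\psi\cdot K\,dV=\lambda\cdot dg^+$, we obtain $d\Lambda=d(\lambda\cdot[g])-\lambda\cdot d[g]$. $\square$

For $\beta\in\mathcal W$ and $\hat z\in\mathcal Z$, set

$$
\mathcal B(\beta,\hat z)=-\iint_D\beta_0\cdot\hat V-\int\beta_1\varpi_0+\int\beta_2\varpi_1+\int_{\xi=1}\beta_3\hat w-\int_0^1\beta_4\hat s'+\beta_4(1)\hat s(1).
$$

**Lemma 5.5** *Let $\psi=\kappa\psi_0+(a_1,b_1)$ as in Lemma 5.4, and let $\varphi=C'(\hat z,\hat q)$. Then*

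$$
\langle\lambda,\varphi\rangle+\int_{x_s}^1a\,\hat q\,dx+\int_0^1\lambda\cdot(f_U-\sigma g_U)^-\dot U\,d\eta+[p]\,b_1(P)\,\hat s(1)=\mathcal B(\mathcal A\psi,\hat z). \tag{5.11}
$$

**Proof:** Write $\beta=\mathcal A\psi$. Multiply $\varphi_0$ in (4.1) by $\psi$ and integrate by parts. This is allowed because $\psi\in W^{1,t}$ for all $t<2$. The result is

$$
\begin{aligned}
\iint\psi\cdot\varphi_0={}&-\iint\beta_0\cdot\hat V+\int_{\xi=1}\psi\cdot B\hat V+\int_0^1X_\xi(b\hat p-a\hat w)\,d\xi\,\Big|_{\eta=0}^{\eta=1}\\
&-\int_{\xi=0}\lambda\cdot(f_U-\sigma g_U)^+(\hat V,\hat S)-\int_0^1(\hat s'n+\hat s\,\tilde n).
\end{aligned}
$$

Insert the boundary relations from (4.1). On the shock, use (2.7) and the identity $(f_U-\sigma g_U)^-U_x^-=-(g^-)'$. The integrals in $\eta$ that contain $\hat s$ or $\hat s'$ add up to

$$
-\int_0^1\Big(\hat s'(\lambda\cdot[g]+n)+\hat s\big(\tilde n-\lambda\cdot(g^-)'\big)\Big)
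=-\int_0^1\hat s'\Lambda+\hat s(0)\,n(0)+\hat s(1)\big(\Lambda(1)-[p]b_1(P)-n(1)\big).
$$

By Lemma 5.3, $n(i)=\int_{\eta=i}(1-\xi)(b\,dp-a\,dw)$, where $dw=0$ on the axis. The wall relation for $\hat w$ contributes $-\hat s(1)\int(1-\xi)a\,dw$, which cancels the corresponding part of $-\hat s(1)n(1)$. The parts with $dp$ combine with the terms $X_\xi b\hat p$ to give $\varpi_0$ and $\varpi_1$. This is (5.11). $\square$

It remains to continue the co-state upstream.

**Lemma 5.6** *Suppose that $\psi-\kappa_+\psi_0\in W^{1,4}(D)^2$ and $\mathcal A\psi=(0,0,F_p,0,0)$. Then $\psi$ extends to a unique co-state. This co-state satisfies (5.6) and all assertions of Theorem 5.2.*

**Proof:** Define $m$ in $\Omega^+$ by integration from the exit. The wall condition gives $b_1(P)=F_p^+-\kappa_+=[F]/[p]$. By Lemma 5.4, the last two conditions in (5.4) hold. Formula (5.8) follows from (5.5).

*Step 1: passage through the shock.* By (2.7) and (5.1), the condition $[\lambda]=0$ means

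$$
\big(\psi^T(B-\sigma K),\ m\big)^-=\big(\psi^T(B-\sigma K),\ m\big)^+R_U .
$$

The coefficients are Hölder continuous, and $(B-\sigma K)^-$ is invertible by (2.6). At $P$ we have $\psi^T(B-\sigma K)=(bv_w,\,a\tau_p)$ on both sides. Along the shock, $b^+$ and $m^+$ are continuous, and

$$
a^+\equiv-\frac{2\kappa_+}{\pi k_+}\log(1-\eta).
$$

Now (2.9) gives $a^-\equiv\Theta a^+$ and $m^-\equiv c_0\kappa_+\log(1-\eta)$, where

$$
c_0=-\frac{2\tau_p^+}{\pi k_+}\,\frac{\partial p^+}{\partial S^-}>0.
$$

From (2.4) and (4.6),

$$
\frac{\Theta k_-}{k_+}=\sqrt{\frac{1-M_+^2}{M_-^2-1}}\;\frac{\gamma+3-2M_-^2}{\gamma+1}=\theta .
$$

Moreover, $b^--b^+=[w]\lambda_3$, and $[w]\in C^\alpha$ vanishes at both ends. Thus $b^-$ is continuous on $[0,1]$, and

$$
a^-\equiv-\frac{2\theta\kappa_+}{\pi k_-}\log(1-\eta),\qquad b^-(0)=0,\qquad b^-(1)=[F]/[p]. \tag{5.12}
$$

*Step 2: the uncoupled supersonic problem.* Put $D_\pm=\partial_\eta+(v_p\pm kv_w)\partial_x$. In $\Omega^-$ the equations for $\psi$ read $D_\pm b=\pm kD_\pm a$. In the variables $Y_\pm$, these equations and the boundary conditions become

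$$
D_\pm Y_\pm=-\frac{D_\pm k}{2k}\,Y_\mp,\qquad (Y_++Y_-)|_{\eta=0}=0,\qquad (Y_++Y_-)|_{\eta=1}=2k^{-1/2}F_p. \tag{5.13}
$$

Followed downstream, every Mach line reaches the shock after finitely many reflections. It does so transversally, by (2.6).

Let $Y^0$ solve the problem with the coupling terms omitted, with the same boundary and shock data. It is continuous off $\Gamma$. In particular, no singularity starts at the lower end of the shock, because $b^-(0)=0$.

Label the $+$ Mach lines near $P$ by the abscissa $x_s+t$ at which they meet the wall in the continued supersonic flow. For $t>0$, such a line meets the shock directly. For $t<0$, it is first reflected at the wall. Since $\sigma=v_p$ at $P$, in both cases the shock is reached at

$$
1-\eta=\frac{|t|}{k_-v_w^-}\,(1+o(1)).
$$

For $t>0$ the value of $Y_+^0$ is $k^{-1/2}(b^--ka^-)$, taken at this point. For $t<0$ it is $2k^{-1/2}F_p$, taken at the reflection point, minus $k^{-1/2}(b^-+ka^-)$. The terms with $a^-$ agree up to $o(1)$ for equal $|t|$. The other terms differ in the limit by $2k_-^{-1/2}\kappa_-$. By (5.12), therefore,

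$$
Y_+^0\equiv-k_-^{-1/2}E(t).
$$

Each further reflection changes the sign of the singular part and adds a continuous function. The label $t$ is transported by $C^1$ diffeomorphisms and continues to increase downstream. This proves assertion (ii) for $Y^0$. On the wall near $P$, (5.12) also gives

$$
k^{-1/2}Y_-^0\equiv-\frac{2\theta\kappa_+}{\pi k_-}\log(x_s-x).
$$

*Step 3: the coupling.* The full problem is $Y=Y^0+\mathcal KY$, where $\mathcal K$ integrates the right side of (5.13) along the broken Mach lines. This is a Volterra operator in $x$, and $\|\mathcal K^i\|\le C^i/i!$ on continuous functions.

The operator $\mathcal K$ integrates $Y_\mp$ along $\pm$ lines. These cross the singular lines of $Y_\mp^0$ transversally. This also holds at $P$, where $Y_-^0$ has at most a logarithmic point singularity. The integrands are therefore uniformly integrable. An arc that appears or disappears at an end of the shock has length tending to zero. It follows that $\mathcal KY^0$ is continuous on $\overline{\Omega^-}$. Hence so is $Y-Y^0=(1-\mathcal K)^{-1}\mathcal KY^0$.

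This proves existence, uniqueness and (ii). On the wall, $a=k^{-1/2}Y_--F_p/k$, which gives (5.9). Streamlines are also transversal to $\Gamma$. Integrating the equation for $m$ upstream from the shock thus adds a continuous function to $m^-$, and (iii) follows.

*Step 4: the gradient.* Write $\dot V=\sum_\pm d_\pm\,(\pm k,1)$ with $d_\pm\in C^1$. Then

$$
(\psi\cdot B\dot V,\ \psi\cdot K\dot V)=\sum_\pm k^{1/2}Y_\pm d_\pm\,(v_p\pm kv_w,\ 1).
$$

The divergence theorem applies to each summand, by integration along its own characteristics. The total divergence is zero by (2.10) and (5.2). Hence

$$
\int_0^1\lambda\cdot(f_U-\sigma g_U)^-\dot U\,d\eta+\int_0^{x_s}F_p\,\dot p\,dx=\int_0^{x_s}a\,\hat q\,dx .
$$

Combining this with (5.11) and (4.2) gives (5.6). $\square$

**Proof of Theorems 5.1 and 5.2:** Let $\lambda$ be a co-state, with $\psi-\kappa\psi_0\in W^{1,4}$. By Lemma 5.4(ii), the wall and foot conditions force $\kappa=\kappa_+$. By Lemma 5.4(iii), $\Lambda$ is constant, and $\Lambda(0)=0$. Lemma 5.6 therefore applies. It proves Theorem 5.2 and (5.6).

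Taking $\hat q=0$ in (5.6) shows that $\langle\lambda,\cdot\rangle$ is a multiplier. This functional determines $\psi$ on $D$, and hence determines $\lambda$. It remains to show that every multiplier arises in this way.

We use (5.11) with $\hat q=0$ twice. First, each $\psi\in\ker\mathcal A$ gives a functional $\langle\lambda,\cdot\rangle$ that annihilates the range of $C_z$. This assignment is injective.

Second, each $\hat z\in\ker C_z$ gives a functional

$$
\beta\mapsto\mathcal B(\beta,\hat z)-[p]\,\beta_2(0)\,\hat s(1) \tag{5.14}
$$

on $\mathcal W$ that annihilates the range of $\mathcal A$. This assignment is also injective. Indeed, if (5.14) vanishes, varying $\beta_0$ gives $\hat V=0$. Varying $\beta_4$ gives $\hat s=0$, and then (4.1) gives $\hat S=0$.

Both operators have index zero. Consequently

$$
\dim\ker\mathcal A\le\dim\operatorname{coker}C_z=\dim\ker C_z\le\dim\operatorname{coker}\mathcal A=\dim\ker\mathcal A .
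$$

Both assignments are therefore onto the respective annihilators.

Now suppose that a multiplier exists. Then $J_z$ vanishes on $\ker C_z$. Put

$$
\beta=(0,0,F_p,0,0)-\kappa_+\mathcal A\psi_0 .
$$

By (3.2) and Lemma 5.4(ii), $\beta\in\mathcal W$. For $\hat z\in\ker C_z$, identity (5.11) gives $\mathcal B(\mathcal A\psi_0,\hat z)=0$. Since $\beta_2(0)=[F]/[p]$, the value of (5.14) at $\beta$ is

$$
\int F_p\,\varpi_1-[F]\hat s(1)=J_z\hat z=0 .
$$

Thus $\beta=\mathcal A\psi_1$ for some $\psi_1\in W^{1,4}(D)^2$. By Lemma 5.6, $\kappa_+\psi_0+\psi_1$ extends to a co-state.

Any other multiplier differs from the one just constructed by a functional that annihilates the range of $C_z$. It is therefore obtained by adding an element of $\ker\mathcal A$ to $\psi_1$. At a regular flow, the only multiplier is $J_zC_z^{-1}$. $\square$

**Corollary 5.7** *A co-state is bounded if and only if $\kappa_+=0$. It is continuous on $\bar\Omega$ if and only if $\kappa_+=\kappa_-=0$. The latter holds whenever $F$ is affine in $p$. If $F_{pp}>0$, then $\kappa_+>0>\kappa_-$. In that case $G(x)\to+\infty$ as $x\downarrow x_s$, and $G$ has a nonremovable discontinuity at every $x_j>0$.*

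**Proof:** If $\kappa_+=0$, then $m$ is continuous on $\bar D$, being an indefinite Young integral. Everything else is read off from Theorem 5.2 and (1.3). $\square$

For inverse design, the singular part of $G$ does not depend on the target. If the wall displacement $\hat A$ is used as the design variation, the gradient is the distribution $-G'$. Since $G$ is unbounded, this distribution is not a measure. In particular, the shape derivative has no integrable density on the wall.

## 6 Optimality Conditions

We first show that the constraint qualification holds at every flow, regular or not.

**Theorem 6.1** *At every flow, $C'$ maps $\mathcal Z\times C_c^\infty(0,1)$ onto $\mathcal Y$. The designs that admit a nonregular flow form a set of first category in $\mathcal Q$.*

**Proof:** The image contains the range of $C_z$, so it is closed. A functional that annihilates it is a multiplier for $F=0$. By Theorems 5.1 and 5.2, it is given by a co-state with $\psi\in W^{1,4}(D)^2$. By (5.6), $G=0$. Hence $a=b=0$ on the wall.

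For a solution of the homogeneous system (4.3), the Jacobian determinant of $(z_1,z_2)$ equals

$$
-\nu_2(\partial_\xi z_1)^2-\nu_1(\partial_\xi z_2)^2 .
$$

Its absolute value bounds a positive multiple of $|\nabla\psi|^2$. Thus $\psi$, extended by zero across the wall, is quasiregular up to orientation. By Stoïlow's factorization theorem [2], a nonconstant planar quasiregular map has isolated zeros. Hence $\psi=0$, and the functional vanishes.

It follows that the flows form a separable $C^1$ manifold. Its projection to $\mathcal Q$ is Fredholm of index zero, and the critical points of this projection are the nonregular flows. By Smale's theorem [19], the critical values of such a map form a set of first category. $\square$

Let $q_0\in\mathcal Q\cap C^\infty[0,1]$ and $\nu>0$. For $q\in\mathcal Q\cap H^{N+1}(0,1)$, consider the regularized objective

$$
J_\nu=J+\frac\nu2\int_0^1\big|(q-q_0)^{(N+1)}\big|^2dx .
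$$

**Theorem 6.2** *(i) If $q_0$ admits a regular flow, then $J_\nu$ has a local minimizer among flows for all large $\nu$. For any $\nu>0$, every local minimizer has a co-state for which*

$$
\nu\,(q-q_0)^{(2N+2)}=(-1)^NG\qquad\text{in }(0,1). \tag{6.1}
$$

*Assume in addition that $F_{pp}>0$.*

*(ii) At every local minimizer of $J_\nu$, the function $q^{(2N+2)}$ is unbounded at $x_s$ and discontinuous at every $x_j>0$. In particular, the optimal wall is not of class $C^\infty$.*

*(iii) The functional $J$ has no stationary point on the manifold of flows.*

*(iv) Suppose that a regular flow minimizes $J$ locally subject to $q_{\rm low}\le q\le q_{\rm upp}$, where $q_{\rm low}<q_{\rm upp}$. Then the incident Mach number at the foot satisfies*

$$
M_-^2\le\frac{\gamma+3}{2}.
$$

*If the inequality is strict, then $q=q_{\rm low}$ in a neighborhood of $x_s$ and of every $x_j$.*

**Proof:** (i) The quantity $\|q^{(N+1)}\|_{L^2}$ is a Hilbert norm on $\mathcal Q\cap H^{N+1}$, and this space is compactly embedded in $\mathcal Q$. On a small closed ball around $q_0$, the reduced objective is therefore bounded and weakly continuous. The regularized objective attains its minimum on this ball. For large $\nu$, the minimum lies in the interior.

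At any local minimizer, Theorem 6.1 permits the use of the Lagrange multiplier rule. By Theorem 5.1, the multiplier is given by a co-state. Equation (6.1) then follows from (5.6).

(ii) Combine (6.1) with Corollary 5.7.

(iii) At a stationary point, the same argument gives $G=0$. This contradicts Corollary 5.7.

(iv) One-sided variations show that $q=q_{\rm low}$ on every interval where $G>0$, and $q=q_{\rm upp}$ on every interval where $G<0$. By (5.8), $q=q_{\rm low}$ immediately behind the foot. If $\theta<0$, then (5.9) gives $q=q_{\rm upp}$ immediately ahead of it. This contradicts the continuity of $q$, so $\theta\ge0$. If $\theta>0$, then $G\to+\infty$ on both sides of $x_s$ and at every $x_j$. $\square$

For $\gamma=1.4$, the bound in (iv) is $M_-\le\sqrt{2.2}\approx1.483$. Part (iv) may be compared with the one-dimensional computations in [7], where a smoothed target activated the control bounds next to the shock. In two dimensions the lower bound is also forced at the reflection points, which can lie far upstream.

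## 7 Conclusions

Treating the shock as a state variable yields a complete first order theory for two-dimensional Euler flows in the class of Section 3. Nondegeneracy holds for generic walls, and it is not needed for the existence of multipliers at a regularized optimum. The formal adjoint shock conditions are correct, and the co-state is continuous across the shock.

The singularities start at the foot of the shock. There the wall condition asks for $b=F_p^\pm$, while the shock condition asks for $b=[F]/[p]$. These values agree for force functionals and never agree for a strictly convex integrand. Their difference produces a logarithm in the subsonic region, and singularities that travel upstream along the wall and along the reflected Mach line. The resulting terms in the gradient reappear in a high derivative of every regularized optimal wall.

We have not treated discontinuous targets, sonic lines, stagnation points or discretizations. In particular, the growth of lift and drag adjoints reported for airfoils in [18] lies outside our setting.
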